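# Refuting Learning and Dedekind Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merkle and Stephan proved that, in the language of arithmetic, reliable and limit-refuting learners gain power at each step from texts of positive $\Pi_k$-sentences to texts of positive $\Pi_{k+1}$-sentences. We give a short proof of this hierarchy theorem that needs no diagonalization against learners. The separating class has a single member, which for $k\ge1$ is a Dedekind cut, and the lower bound also holds for non-computable learners.

The same argument separates consecutive levels in the language of Presburger arithmetic, as Merkle and Stephan conjectured. We also derive their results on $\Pi_k$-texts for the languages of order and of successor, with a much shorter proof in the latter case.

*Key words:* Inductive inference; Reliable learning; Refuting learning; Positive formulae; Semirecursive sets.

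## 1 Introduction

In Gold's model of inductive inference [4], a learner reads an enumeration of a set and must converge to a description of it. Nothing is demanded on sets outside the class to be learned. A *reliable* learner in the sense of Minicozzi [9] must diverge on every set it does not learn, and a *refuting* learner in the sense of Mukouchi and Arikawa [10] must announce its failure.

Merkle and Stephan [8] introduced the intermediate notion of *limit-refuting* learning. They studied it for texts that list all positive $\Pi_k$-sentences true of the unknown set. Their study culminates in a hierarchy theorem [8, Theorems 8.1 and 8.2]: for every $k$, some countable class axiomatizable in arithmetic is limit-refuting learnable at level $k+1$ but not even reliably learnable at level $k$. For Presburger arithmetic they obtained $k+3$ in place of $k+1$ and conjectured that $k+1$ suffices [8, Corollary 8.3 and Remark 8.4].

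Their lower bound builds a binary tree of intervals of sets that decide more and more sentences. An oracle search through this tree defeats one learner. A second construction runs the search against all learners, and the learner at level $k+1$ has to cope with searches that get stuck.

We replace these constructions by two observations.

- A set learned reliably at level $k$ is a minimal model of a positive $\Pi_k$-sentence.
- If a Dedekind cut is such a minimal model, then evaluating the sentence on rational cuts gives a $\Sigma_k$-definition of it.

So any cut that is $\Sigma_{k+1}$ but not $\Sigma_k$ separates the two levels. The first observation is the locking argument of Blum and Blum [2]. The second is the new step. It is in the spirit of Jockusch's work on positive reducibility and semirecursive sets [6], which are the initial segments of computable linear orders. Our upper bounds simplify the learners of [8]. Locking sequences and learners of the same kind are also used by Bazhenov, Fokina, Rossegger, Soskova and Vatev [1] to characterize the learning of structures from text.

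Sections 2 and 3 contain the whole proof of the hierarchy theorem. Besides basic facts about the arithmetical hierarchy [11], it uses only Matiyasevich's theorem, for the same purpose as in [8]. Section 4 proves the conjecture on Presburger arithmetic, of which we know no earlier proof. Sections 5 and 6 apply the lemmas of Section 2 to order and successor. No result of [8] is assumed.

**Notation.** A *set* is a subset of $\mathbb N$ and is identified with its characteristic sequence. A *class* is a collection of sets. The $k$-th Turing jump of the empty set is $\emptyset^k$. By Post's theorem, a set is $\emptyset^k$-recursive iff it and its complement are both $\Sigma_{k+1}$. "Almost all" means all but finitely many.

## 2 Learning From Positive Sentences

The language $\mathcal S$ has equality, a unary predicate $\mathrm P$, the successor function and a constant $\overline n$ for each number $n$. Adding $<$, then $+$, then multiplication gives the languages $\mathcal O$, $\mathcal P$ and $\mathcal A$. All symbols except $\mathrm P$ have their standard meaning on $\mathbb N$.

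We write $\Phi[X]$, and call $X$ a *model* of $\Phi$, if the sentence $\Phi$ is true when $\mathrm P$ denotes $X$. A model is *minimal* if none of its proper subsets is a model. A class is *$\mathcal L$-axiomatizable* if it consists of the models of one $\mathcal L$-sentence.

A formula is *positive* if its only connectives are $\wedge$ and $\vee$. Positive sentences are monotone: $\Phi[X]$ and $X\subseteq Y$ imply $\Phi[Y]$. We tacitly put formulae into a fixed prenex form and count lower levels as $\Pi_k$. Thus positive $\Pi_k$-formulae are closed under $\wedge$ and $\vee$. The $\Pi_0$-formulae are the quantifier-free ones.

**Definition 2.1.** [8] Fix $k$ and $\mathcal L$, and let $T(X)$ be the collection of positive $\Pi_k$-$\mathcal L$-sentences true in $X$. A *$\Pi_k$-$\mathcal L$-text* for $X$ is an enumeration of $T(X)$, with repetitions and pauses $\#$ allowed.

An *unrestricted learner* maps finite sequences of sentences and pauses to indices of sets or to the symbol $?$. A *learner* is a computable such map. It *learns* $X$ if it converges to an index for $X$ on every text for $X$. It is *reliable* if it diverges on all texts for sets it does not learn. It is *limit-refuting* if it converges to $?$ on all those texts. A class is *reliably* or *limit-refuting learnable* if one learner of that kind learns all its members.

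**Remark 2.2.** The lower bounds use only that an index names a single set. For the upper bounds, we take as an index for $X$ a sentence whose only model is $X$. This is both a coinciding index and a subset index in the terminology of [8]. For a class with one member, any indexing that names this member will do. In Sections 5 and 6 the learners can equally well output programs.

For the rest of this section, $k$ and $\mathcal L$ are fixed.

**Lemma 2.3.** *Suppose that an unrestricted learner $M$ converges on every text for $A$. Then there is $\Phi\in T(A)$ such that $M$ learns at most one of the models of $\Phi$ contained in $A$. If $M$ learns $A$ and is reliable or limit-refuting, then $A$ is a minimal model of $\Phi$.*

**Proof.** There is a finite sequence $\tau$ over $T(A)\cup\{\#\}$ with $M(\tau\gamma)=M(\tau)$ for all such sequences $\gamma$. Otherwise we could alternately append the next member of $T(A)$ and force a mind change, obtaining a text for $A$ on which $M$ diverges.

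Let $\Phi$ be the conjunction of the sentences in $\tau$. If $X\subseteq A$ and $\Phi[X]$, then $\tau$ extends to a text for $X$. Since $T(X)\subseteq T(A)$, the learner converges on this text to $M(\tau)$. This gives the first assertion. If $M$ learns $A$, then $M(\tau)$ is an index for $A$. A reliable or limit-refuting learner never converges to a wrong index, so then $X=A$. ∎

**Definition 2.4.** A *test* for $A$ is a pair $(\Phi,W)$ of a positive $\Pi_k$-$\mathcal L$-sentence and a decidable collection of such sentences, such that $A$ is the only set that satisfies $\Phi$ and no member of $W$.

**Lemma 2.5.**
(a) *If $A$ has a test, then $\{A\}$ is limit-refuting learnable.*
(b) *If tests $(\Phi_e,W_e)$ and indices for sets $A_e$ are given effectively in $e$, then $\{A_0,A_1,\ldots\}$ is reliably learnable.*

**Proof.** Say that a test $(\Phi,W)$ *qualifies* at a stage if $\Phi$ has appeared in the text and no member of $W$ has. On a text for $X$, a test for $A$ qualifies at almost all stages if $X=A$, and at only finitely many stages otherwise.

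For (a), output a fixed index for $A$ when the test qualifies, and $?$ when it does not.

For (b), *select* at stage $s$ the least $e\le s$ whose test qualifies, if there is one. If the same $e$ was selected at the preceding stage, output the index for $A_e$. In all other cases make a mind change. If $X$ is in the list, the selection stabilizes at the least $e$ with $A_e=X$. If not, each $e$ is selected only finitely often and the learner diverges. ∎

## 3 Learning $\mathcal A$-Axiomatizable Classes

Call a set a *cut* if it is an initial segment of a computable strict linear order on $\mathbb N$.

**Lemma 3.1.** *Let $k\ge1$. A cut that is a minimal model of a positive $\Pi_k$-$\mathcal A$-sentence is a $\Sigma_k$-set.*

**Proof.** Let $A$ be the cut, $\prec$ the order and $\Phi$ the sentence. Put $I_n=\{m:m\prec n\}$. If $n\in A$, then $I_n\subsetneq A$, and $\Phi[I_n]$ fails by minimality. If $n\notin A$, then $I_n\supseteq A$, and $\Phi[I_n]$ holds by monotonicity. Hence
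$$n\in A\iff\neg\,\Phi[I_n].$$
Replacing each atom $\mathrm Pt$ by $t\prec n$ turns the matrix of $\Phi$ into a computable relation of $n$ and the quantified variables. So the right-hand side is $\Sigma_k$. ∎

The upper bound uses the standard description of $\Pi_{k+1}$-sets by formulae.

**Remark 3.2.** Matiyasevich's theorem [7] says that every recursively enumerable relation has an existential $\mathcal A$-definition without $\mathrm P$. A computable relation therefore has both an existential and a universal definition, and one of the two merges with the innermost quantifier block of a $\Pi_{k+1}$-definition. Negated equations and inequalities can be removed by trichotomy. Hence every $\Pi_{k+1}$-set is defined by a positive $\Pi_{k+1}$-$\mathcal A$-formula without $\mathrm P$.

The following theorem contains Theorems 8.1 and 8.2 of [8].

**Theorem 3.3.** *Let $k\ge0$.*

(a) *There is a $\emptyset^k$-recursive set $G$ such that $\{G\}$ is $\mathcal A$-axiomatizable and limit-refuting learnable from $\Pi_{k+1}$-$\mathcal A$-texts, while no reliable or limit-refuting learner, even an unrestricted one, learns $G$ from $\Pi_k$-$\mathcal A$-texts.*

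(b) *The class of all $\emptyset^k$-recursive sets is reliably learnable from $\Pi_{k+1}$-$\mathcal A$-texts but not from $\Pi_k$-$\mathcal A$-texts.*

**Proof.** *Learnability at level $k+1$.* Let $\Theta(x)$ be a positive $\Pi_{k+1}$-$\mathcal A$-formula without $\mathrm P$, and let $A=\{n:\neg\Theta(\overline n)\}$. Put
$$\Phi\equiv(\forall x)\,[\mathrm Px\vee\Theta(x)],\qquad W=\{\mathrm P\overline n\wedge\Theta(\overline n):n\in\mathbb N\}.$$
A set $X$ satisfies $\Phi$ iff $X\supseteq A$, and it satisfies no member of $W$ iff $X\subseteq A$. So $(\Phi,W)$ is a test for $A$. Moreover, $(\forall x)[\mathrm Px\leftrightarrow\neg\Theta(x)]$ axiomatizes $\{A\}$.

As $\Theta$ runs through all such formulae, $A$ runs through all $\Sigma_{k+1}$-sets, by Remark 3.2. These include the $\emptyset^k$-recursive sets. Lemma 2.5 gives the positive assertions of both (a) and (b), for any $\emptyset^k$-recursive choice of $G$.

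*Non-learnability at level $k$.* By Lemma 2.3, it suffices to find a $\emptyset^k$-recursive set $G$ that is not a minimal model of any positive $\Pi_k$-$\mathcal A$-sentence.

A quantifier-free sentence inspects only finitely many numbers, so it has no infinite minimal model. For $k=0$ we therefore take $G=\mathbb N$.

For $k\ge1$, let $q_0,q_1,\ldots$ list the rationals computably and without repetition. Put
$$r=\sum_{i\in\emptyset^k}2^{-i},\qquad G=\{n:q_n>r\}.$$
Then $G$ is a cut for the order given by $m\prec n$ iff $q_m>q_n$. The number $r$ is irrational because $\emptyset^k$ is not computable. So its binary digits and its comparisons with rationals can be computed from each other, and $G$ is Turing equivalent to $\emptyset^k$.

The complement of $G$ is $\Sigma_k$, since $q_n<r$ iff some finite subsum of the series exceeds $q_n$. If $G$ were $\Sigma_k$ as well, then $G$ and hence $\emptyset^k$ would be $\emptyset^{k-1}$-recursive, which is false. By Lemma 3.1, $G$ is as required. ∎

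## 4 Learning $\mathcal P$-Axiomatizable Classes

Following [8], we store auxiliary computable sets and their complements in residue classes of the set to be learned. Merkle and Stephan store the squares and use Putnam's definition of multiplication [12], which costs quantifiers. We also store the matrix of a definition of $G$, in a form that can be read with no extra quantifier. The squares then serve only for axiomatizability. For other encodings in Presburger arithmetic that save quantifiers, see Horbach, Voigt and Weidenbach [5].

**Theorem 4.1.** *For every $k\ge0$ there is a set $B$ such that $\{B\}$ is $\mathcal P$-axiomatizable and limit-refuting learnable from $\Pi_{k+1}$-$\mathcal P$-texts, while no reliable or limit-refuting learner, even an unrestricted one, learns $B$ from $\Pi_k$-$\mathcal P$-texts or from $\Pi_k$-$\mathcal A$-texts.*

**Proof.** Take $G$ from the proof of Theorem 3.3. Choose a computable relation $R$ such that, with $k+1$ alternating quantifiers,
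$$n_0\notin G\iff(\forall n_1)(\exists n_2)\cdots\,R(n_0,\ldots,n_{k+1}).$$
Let $b=2^{k+2}$ and define
$$\begin{aligned}
B_0&=\{b^n:n\in G\}, & B_1&=\{b^n:n\in\mathbb N\},\\
B_2&=\Big\{\sum_{i=0}^{k+1}2^ib^{n_i}:R(n_0,\ldots,n_{k+1})\Big\}, & B_3&=\{n^2:n\in\mathbb N\}.
\end{aligned}$$
Let $B_4,B_5,B_6$ be the complements of $B_1,B_2,B_3$. A sum $\sum_i2^ib^{n_i}$ determines all the $n_i$, because its binary ones lie at the positions $(k+2)n_i+i$, one in each residue class modulo $k+2$. Thus $B_1,\ldots,B_6$ are computable. Put
$$B=\{7x+i:0\le i\le6,\ x\in B_i\}.$$
We call $\{x:7x+i\in X\}$ the $i$-th *track* of $X$ and abbreviate $\mathrm P(7t+\overline i)$ by $\mathrm P_it$. Multiplication by a constant stands for repeated addition.

*Learnability at level $k+1$.* Read $(\forall^*y)\psi$ as $(\forall y)[\mathrm P_4y\vee\psi]$ and $(\exists^*y)\psi$ as $(\exists y)[\mathrm P_1y\wedge\psi]$. Then
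$$\Theta(y_0)\equiv\mathrm P_4y_0\vee(\forall^*y_1)(\exists^*y_2)\cdots\,\mathrm P_2(y_0+2y_1+\cdots+2^{k+1}y_{k+1})$$
is a positive $\Pi_{k+1}$-$\mathcal P$-formula. Whenever tracks $1,\ldots,6$ equal $B_1,\ldots,B_6$, its quantifiers range over the powers of $b$ and it defines the complement of $B_0$. Put
$$\begin{aligned}
\Phi&\equiv(\forall x)\,[(\mathrm P_1x\vee\mathrm P_4x)\wedge(\mathrm P_2x\vee\mathrm P_5x)\wedge(\mathrm P_3x\vee\mathrm P_6x)\wedge(\mathrm P_0x\vee\Theta(x))],\\
W&=\{\mathrm P_i\overline n:1\le i\le6,\ n\notin B_i\}\cup\{\mathrm P_0\overline n\wedge\Theta(\overline n):n\in\mathbb N\}.
\end{aligned}$$
The set $B$ satisfies $\Phi$ and no member of $W$. Suppose that $X$ does too. By the first part of $W$, its tracks $1,\ldots,6$ are contained in those of $B$. By the first three conjuncts of $\Phi$, they equal those of $B$. So $\Theta$ defines the complement of $B_0$ in $X$, and the remaining conditions force track $0$ to be $B_0$. Hence $(\Phi,W)$ is a test for $B$, and Lemma 2.5 applies.

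*Non-learnability at level $k$.* By Lemma 2.3, it suffices to show that $B$ is not a minimal model of a positive $\Pi_k$-$\mathcal A$-sentence. For $k=0$ this holds because $B$ is infinite.

For $k\ge1$, order $\mathbb N$ in three computable blocks. First come the members of $B$ not divisible by $7$, in their natural order. Next come the numbers $7b^n$, ordered by $\prec$ on the exponents. All other numbers follow in their natural order. This shows that $B$ is a cut. It is not $\Sigma_k$, since $n\in G$ iff $7b^n\in B$. Now apply Lemma 3.1.

*Axiomatizability.* Let the $\mathcal P$-sentence $\Psi$ say that track $3$ is infinite, starts with $0,1$, and has each further gap larger by $2$ than the previous one. This means that track $3$ is the set of squares. In models of $\Psi$, multiplication is definable as in [12]: $y=x^2$ iff $y$ and $y+2x+1$ are consecutive members of track $3$, and $z=xy$ iff $(x+y)^2=x^2+y^2+2z$. Since $B$ is arithmetical, some $\mathcal P$-formula $\beta(x)$ defines $B$ in every model of $\Psi$. The only model of $\Psi\wedge(\forall x)[\mathrm Px\leftrightarrow\beta(x)]$ is $B$. ∎

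**Remark 4.2.** The test and the axiom above also belong to the language $\mathcal A$. So $B$ witnesses Theorem 3.3(a) as well, by a proof that avoids Matiyasevich's theorem.

## 5 Learning $\mathcal O$-Axiomatizable Classes

This section derives Theorems 6.3–6.5 of [8] from the lemmas of Section 2. The ideas of counting ones in windows and of moving variables into gaps between squares come from the original proofs.

**Fact 5.1.** (Büchi [3]) *Every $\mathcal O$-axiomatizable class is a finite union of classes $UV^\infty$, where $U$ is a set of binary strings and $V$ is a set of non-empty binary strings. Given an $\mathcal O$-sentence and strings $\delta,\sigma$ with $\sigma$ non-empty, one can decide whether the sentence holds in $\delta\sigma^\infty$.*

**Remark 5.2.** Let $\mathcal C_n=\{\delta\sigma^\infty:|\sigma|=n\}$ for $n\ge1$. Every countable $\mathcal O$-axiomatizable class is contained in some $\mathcal C_n$.

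Indeed, consider a non-empty term $UV^\infty$ of its representation. Any $v,v'\in V$ commute, since otherwise $\{vv',v'v\}^\infty$ would be uncountable. Fix $v\in V$. Then $v'v^\infty=v^\infty$ for all $v'\in V$, so $V^\infty=\{v^\infty\}$. Take for $n$ a common multiple of the finitely many lengths $|v|$ obtained in this way.

**Remark 5.3.** For $|\sigma|=n$, consider the positive $\Pi_1$-$\mathcal S$-sentence
$$\Phi_{\delta,\sigma}\equiv\bigwedge_{\delta(i)=1}\mathrm P\overline i\ \wedge\ (\forall x)\bigvee_w\ \bigwedge_{w(i)=1}\mathrm P(x+|\delta|+i).$$
Here $w$ ranges over the cyclic rotations of $\sigma$, and adding a constant stands for iterating the successor.

The set $\delta\sigma^\infty$ is a minimal model of this sentence. Deleting an element below $|\delta|$ violates the first conjunct, and deleting a later one leaves too few ones in the window of length $n$ starting there. Let $W_{\delta,\sigma}$ consist of the positive $\Pi_1$-$\mathcal S$-sentences false in $\delta\sigma^\infty$. It is uniformly decidable by Fact 5.1 and contains $\mathrm P\overline i$ for every non-element $i$. Hence $(\Phi_{\delta,\sigma},W_{\delta,\sigma})$ is a test for $\delta\sigma^\infty$.

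With $n$ understood, let $\nu(x)$ be the number of elements of the set under consideration in $[x,x+n)$. For each $j$, the condition $\nu(x)\ge j$ is expressed by a positive quantifier-free $\mathcal S$-formula.

**Theorem 5.4.** *Every countable $\mathcal O$-axiomatizable class is reliably learnable from $\Pi_1$-$\mathcal O$-texts and limit-refuting learnable from $\Pi_2$-$\mathcal O$-texts.*

**Proof.** It suffices to treat $\mathcal C_n$. Remark 5.3 and Lemma 2.5 provide the reliable learner.

For any set $X$ we have $\nu(x+1)-\nu(x)=X(x+n)-X(x)$. So $X\in\mathcal C_n$ iff $\liminf\nu=\limsup\nu$. The lower limit is the largest $j\le n$ such that $(\forall x)[\nu(x+c)\ge j]$ holds for some $c$. The upper limit is the largest $j\le n$ such that $(\forall y)(\exists x)[y<x\wedge\nu(x)\ge j]$ holds. Both can therefore be found in the limit from a $\Pi_2$-text. Output $?$ when the current approximations differ, and otherwise follow the reliable learner. ∎

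**Theorem 5.5.** *The class of finite sets, which is $\mathcal O$-axiomatizable, is not limit-refuting learnable from $\Pi_1$-$\mathcal O$-texts.*

**Proof.** A limit-refuting learner converges on every text for the set $E$ of squares. By Lemma 2.3, it suffices to show that every positive sentence $(\forall x_1\ldots x_l)\,\varphi$ true in $E$, with $\varphi$ quantifier-free, holds in $D=E\cap[0,N)$ for all large $N$.

Choose $b$ such that each term of $\varphi$ has the form $i$ or $x_h+i$ with $i<b$, and let $N\ge(l+2)b$. Given an assignment, choose $j\in\{1,\ldots,l+1\}$ such that no variable has its value in $[jb,(j+1)b)$. Increase all variables above this interval by a common amount, chosen so that no term containing one of them takes a square value. This is possible because $E$ has arbitrarily long gaps.

All other terms have values below $(j+1)b\le N$. So the shift preserves the truth values of all equations and inequalities. Also, every atom $\mathrm Pt$ true in $E$ after the shift was true in $D$ before it. Since $\varphi$ is positive and holds in $E$ after the shift, it holds in $D$ under the given assignment. ∎

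## 6 Learning $\mathcal S$-Axiomatizable Classes

The proof of Theorem 7.2 in [8] decomposes the class twice and verifies a learner for each piece through six claims. We keep its idea of inserting a loop, but use a single learner and a single argument by contradiction. Like the original, the proof uses the locality of first-order logic with successor.

**Fact 6.1.** (Thomas [13]; see also Wilke [14]) *For every $\mathcal S$-axiomatizable class $\mathcal C$ there are $m,n$ with the following property. Suppose that two sets agree on $\{0,\ldots,n\}$, and that each string of length at most $n$ occurs equally often in both or at least $m$ times in both. Then both sets or neither belong to $\mathcal C$.*

**Theorem 6.2.** *Every countable $\mathcal S$-axiomatizable class $\mathcal C$ has a limit-refuting learner that works on $\Pi_1$-$\mathcal S$-texts.*

**Proof.** Take $m,n$ as in Fact 6.1. That property persists when $n$ grows, so by Remark 5.2 we may assume $\mathcal C\subseteq\mathcal C_n$.

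*Algorithm.* List the tests of Remark 5.3 for all pairs $(\delta,\sigma)$ with $|\sigma|=n$, each pair once. Select among them as in Lemma 2.5. If $(\delta,\sigma)$ is selected and $\delta\sigma^\infty\in\mathcal C$, output an index for this set. Otherwise output $?$. This is effective by Fact 5.1.

*Verification.* On a text for $X\in\mathcal C_n$, the selection stabilizes at a pair describing $X$. The learner then converges to an index for $X$ if $X\in\mathcal C$, and to $?$ if not.

Let $X\notin\mathcal C_n$, and suppose that indices are output infinitely often on some text for $X$. Each pair is selected only finitely often. So there are a fixed $\sigma$ and sets $H_t=\delta_t\sigma^\infty\in\mathcal C$, output at increasing stages, with $|\delta_t|\to\infty$. Since their tests qualified, we have:

1. $X$ satisfies every $\Phi_{\delta_t,\sigma}$.
2. Each positive $\Pi_1$-$\mathcal S$-sentence true in $X$ is true in almost all $H_t$.

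It follows that $H_t$ converges to $X$ pointwise, by (1) at the non-elements of $X$ and by (2) at the elements.

Let $j$ be the number of ones in $\sigma$. Each sentence $(\forall x)[\nu(x+c)\ge j+1]$ is false in all $H_t$, and hence false in $X$ by (2). Thus infinitely many windows of length $n$ in $X$ contain at most $j$ ones. By (1), almost all of these are rotations of $\sigma$. Fix a rotation $w$ that occurs infinitely often in $X$.

Since $X\notin\mathcal C_n$, there are substrings $v$ of $X$, arbitrarily far to the right, that begin and end with $w$ and contain two different bits at distance $n$. Choose $v$ so far to the right that each of its substrings of length at most $n$ occurs infinitely often in $X$. By pointwise convergence, some $H_t$ contains each of these substrings at least $m$ times.

In this $H_t$, replace infinitely many disjoint occurrences of $w$ beyond position $n$ by $v$, and call the result $H$. Since $v$ begins and ends with $w$ and $|w|=n$, those occurrences of strings of length at most $n$ that do not lie inside a replaced block correspond one-to-one in $H_t$ and $H$. Hence such a string occurs equally often in both sets unless it is a substring of $v$, in which case it occurs at least $m$ times in both.

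Fact 6.1 gives $H\in\mathcal C\subseteq\mathcal C_n$. But $H$ contains $v$ infinitely often, so $H\notin\mathcal C_n$. This contradiction shows that the learner converges to $?$ on every text for $X$. ∎
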